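# A One-Pass Construction of Dual Certificates for Compressive Off-the-Grid Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poon, Keriven and Peyré proved that $s$ well-separated spikes with arbitrary fixed real signs admit, with high probability, a nondegenerate dual certificate once the number of random measurements is linear in $s$ up to logarithms. Their theorem concerns smooth, uniformly bounded features on a compact domain with an admissible limit kernel, and it is proved by an infinite-dimensional golfing scheme. We give a short, self-contained proof in the same setting. The coefficients of the certificate come from a Kaczmarz recursion with one explicit step-size rule. The proof needs no batches, no rejection of samples and no matrix concentration inequality. It also yields a weaker sampling condition, with no product of logarithms.

## 1. Introduction

### 1.1 The recovery problem

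Let $\mathcal X$ be a compact subset of $\mathbb R^d$ or of the torus $\mathbb T^d$. A real measure $\mu_0$ on $\mathcal X$ is observed through $y=\Phi\mu_0+\varepsilon$, where $\varepsilon$ is noise and
$$\Phi\mu=\frac1{\sqrt m}\Big(\int_{\mathcal X}\varphi_{\omega_k}\,d\mu\Big)_{k=1}^m .$$
The features $\varphi_\omega:\mathcal X\to\mathbb C$ are known, and $\omega_1,\dots,\omega_m$ are independent with law $\Lambda$ on a space $\Omega$. Random Fourier sampling and the sketching of mixture models are both of this form.

When $\mu_0$ is close to a sum of spikes $\sum_{i=1}^s a_i\delta_{x_i}$, a standard estimator is the Beurling LASSO (BLASSO),
$$\min_\mu\ \frac1{2\lambda}\|\Phi\mu-y\|^2+|\mu|(\mathcal X).$$
Its analysis reduces to finding a *dual certificate*, that is, a function in $\operatorname{Im}(\Phi^*)$ which is bounded by one and interpolates the signs of the $a_i$. This note is about constructing that function.

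### 1.2 Previous works

The BLASSO goes back to De Castro and Gamboa (2012) and Bredies and Pikkarainen (2013). Candès and Fernandez-Granda (2014) built certificates for separated spikes from complete low-frequency data. Tang et al. (2013) treated randomly chosen frequencies, assuming random signs.

Poon, Keriven and Peyré (2018), abbreviated PKP below, allowed general features and removed the assumption on the signs. Their proof adapts the golfing scheme of Gross (2011) and Candès and Plan (2011). It splits the samples into batches of tuned sizes, controls three families of events for each batch, and discards the batches that fail. It then corrects the resulting approximate certificate by inverting an empirical Gram matrix. The later Riemannian version of the theorem (Poon et al., 2023), which we do not treat, also uses golfing. Recent refinements of golfing for other problems, such as that of Huang and Li (2026), retain the batches.

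Several of our ingredients are known.

- The recursion is a damped randomized Kaczmarz iteration (Strohmer and Vershynin, 2009). It can be viewed as golfing with batches of size one.
- The closest use of it that we know is by Deshpande et al. (2018). They build debiasing weights for adaptive regression with a fixed damping parameter, so that the noise term is a martingale.
- Step sizes of the form $1/(a+b\|r\|)$ are familiar from gradient clipping (Zhang et al., 2020).
- Fuchs et al. (2021) observed that the golfing iteration itself can deliver an exact certificate.
- Our tail bound uses the exponential supermartingale of Bercu and Touati (2008), and our kernel estimate is the diagonal dominance argument of Candès and Fernandez-Granda and of PKP. We prove both in full.

### 1.3 Contributions

We give a new proof of the main theorem of PKP, in the stronger form of Theorem 3. Its core is Lemma 5. For a suitable residual-dependent step size, one deterministic inequality shows that the residual becomes exponentially small and that the weights have small $\ell^2$ norm. The norm bound in turn makes the sampling error on every bounded test function sub-Gaussian.

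Values, gradients and Hessians are then handled by this single estimate, and exact interpolation follows by taking a linear combination of runs. No lemma of PKP is invoked. The only probabilistic tools are conditioning, Markov's inequality and the union bound.

## 2. Dual Certificates

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms. For a complex Hessian, $\|H\|^2=\|\operatorname{Re}H\|^2+\|\operatorname{Im}H\|^2$. Since measures are real,
$$\Phi^*p=m^{-1/2}\sum_k\operatorname{Re}(\bar p_k\varphi_{\omega_k}).$$

Separation is measured in a norm $\|\cdot\|_*$, scaled so that $\|\cdot\|\le d\,\|\cdot\|_*$, as every $\ell^p$ norm is. Fix signs $\sigma_i=\operatorname{sign}(a_i)$ and points $x_1,\dots,x_s$ at mutual distance at least $2\varepsilon_{\rm near}$. As in PKP, the domain is the union of the regions
$$\mathcal X_i^{\rm near}=\{x:\|x-x_i\|_*\le\varepsilon_{\rm near}\}\subset\mathcal X,\qquad
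\mathcal X^{\rm far}=\{x\in\mathcal X:\ \|x-x_i\|_*\ge\varepsilon_{\rm near}\ \ \forall i\}.$$

**Definition 1.** A real $\mathscr C^2$ function $\eta$ is *nondegenerate with parameters* $C_0,C_2>0$ if

1. $\eta(x_i)=\sigma_i$ and $\nabla\eta(x_i)=0$ for all $i$;
2. $|\eta|\le1-C_0$ on $\mathcal X^{\rm far}$;
3. $\sigma_i\nabla^2\eta\preceq-C_2\,\mathrm{Id}$ on $\mathcal X_i^{\rm near}$ for all $i$.

A nondegenerate element of $\operatorname{Im}(\Phi^*)$ is a dual certificate. Indeed, $\sigma_i\eta$ is strictly concave on the ball $\mathcal X_i^{\rm near}$, which therefore cannot wrap around the torus. The boundary of this ball lies in $\mathcal X^{\rm far}$, so concavity gives $\sigma_i\eta\ge-1+C_0$ on the whole ball. Together with Taylor's formula, this yields
$$|\eta(x)|\le1-\min\Big\{C_0,\ \tfrac{C_2}{2}\|x-x_i\|^2\Big\},\qquad x\in\mathcal X_i^{\rm near}.\tag{1}$$
This decay away from the spikes is what stability results for the BLASSO require (PKP, Theorem 1). The inclusion of the full balls in $\mathcal X$ is used only to derive (1).

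## 3. Main Result

### 3.1 Admissible kernels

The limit kernel is
$$K(x,x')=\int\operatorname{Re}\big(\overline{\varphi_\omega(x)}\varphi_\omega(x')\big)\,d\Lambda(\omega).$$
The subscripts $1,2$ on a derivative refer to its two arguments. The following definition is that of PKP. Primed constants may differ from their unprimed counterparts.

**Definition 2.** The kernel is *admissible* for $s_{\max}$, $\Delta$ and $\varepsilon_{\rm near}\le\Delta/2$ if the following bounds hold at all $(x,x')$, with $v,\lambda_1>0$ and the other constants nonnegative.

- **(K1)** If $x=x'$, then $K=1$, $|\partial_{1,l}K|\le\ell_1'$, $\partial_{1,l}\partial_{2,l}K\ge v$, and $|\partial_{1,l}\partial_{2,l'}K|\le\ell_2$ for $l\ne l'$.
- **(K2)** If $\|x-x'\|_*\le\varepsilon_{\rm near}$, then $\nabla_2^2K\preceq-\lambda_1\mathrm{Id}$ and $\|\nabla_1\nabla_2^2K\|\le\ell_3$.
- **(K3)** If $\|x-x'\|_*\ge\varepsilon_{\rm near}$, then $|K|\le\ell_0$ and $\|\nabla_1K\|\le\ell_1$.
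- **(K4)** If $\|x-x'\|_*\ge\Delta/2$, then $|K|$, $\|\nabla_1K\|$, $\|\nabla_2^2K\|$, $\|\nabla_1\nabla_2^2K\|$ are at most $g_0/s_{\max},\dots,g_3/s_{\max}$ respectively.
- **(K5)** If $\|x-x'\|_*\ge\Delta$, then $|K|$, $|\partial_{1,l}K|$, $\|\partial_{1,l}\nabla_2K\|_1$ are at most $g_0'/s_{\max}$, $g_1'/s_{\max}$, $g_2'/s_{\max}$ respectively.

In addition, with $U=\sqrt{d/v}\,(\ell_1'+g_1')$, there must be $\delta,\delta'<1$ such that
$$\frac{d\ell_2+g_2'}{v}\le\delta,\qquad g_0'+\frac{U^2}{1-\delta}\le\delta',\tag{2}$$
and such that, with $A=1/(1-\delta')$ and $A'=UA/(1-\delta)$,
$$\begin{aligned}
\bar C_0&:=1-A(\ell_0+g_0)-A'\,\frac{\ell_1+g_1}{\sqrt v}>0,\\
\bar C_2&:=(1-\delta'A)\lambda_1-Ag_2-A'\,\frac{\ell_3+g_3}{\sqrt v}>0 .
\end{aligned}$$

We attach three further constants to the kernel:
$$\kappa=\frac{3A}{1-\delta},\qquad
B_0=\kappa\Big(\ell_0+g_0+\frac{\ell_1+g_1}{\sqrt v}\Big),\qquad
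B_2=\kappa\Big(\lambda_1+g_2+\frac{\ell_3+g_3}{\sqrt v}\Big).\tag{3}$$

### 3.2 The sampled problem

Assume that the features are measurable in $\omega$ and $\mathscr C^2$ in $x$. Assume also that, uniformly in $\omega$,
$$\|\nabla^j\varphi_\omega\|\le L_j\quad(j=0,1,2),\qquad
\varphi_\omega\text{ is }L_1\text{-Lipschitz},\qquad
\nabla^2\varphi_\omega\text{ is }L_3\text{-Lipschitz}.\tag{4}$$
The middle condition follows from the first on a convex set or on the torus. Let $\mathcal X$ lie in a Euclidean ball of radius $B_{\mathcal X}$, and put
$$L_{01}=\sqrt{L_0^2+L_1^2/v},\qquad
N_0=1+\frac{dL_{01}L_1B_{\mathcal X}}{\bar C_0},\qquad
N_2=1+\frac{dL_{01}L_3\varepsilon_{\rm near}}{\bar C_2}.$$
Since $K(x,x)=1$, we have $L_{01}\ge L_0\ge1$.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $K$ be admissible and let (4) hold. Fix $s\le s_{\max}$ points with $\min_{i\ne j}\|x_i-x_j\|_*\ge\Delta$, arbitrary signs $\sigma_i$, and $\rho\in(0,1)$. Suppose that*
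$$m\ge Cs\Bigg[dL_{01}^2\Big(\frac{B_0^2}{\bar C_0^2}+\frac{B_2^2}{\bar C_2^2}\Big)\log\frac{2sd}{\rho}
+\sum_{j\in\{0,2\}}\frac{L_j^2}{\bar C_j^2}\log\frac{(2sN_j)^d}{\rho}\Bigg].\tag{5}$$
*Then, with probability at least $1-\rho$, there is $p\in\mathbb C^m$ with $\|p\|\le10\sqrt s$ such that $\eta=\Phi^*p$ is nondegenerate with parameters $\bar C_0/2$ and $\bar C_2/2$.*

### 3.3 Remarks on the main theorem

The main result of PKP is Theorem 7 of their preprint. In the form presented in their talk, it gives parameters $\bar C_0/4$ and $\bar C_2/4$, which are also those obtained in the preprint's proof. With the slide's misprints corrected from the preprint, its hypothesis is
$$\begin{aligned}
m\gtrsim s\Bigg[&d^2L_{01}^2\Big(\frac{B_0^2}{\bar C_0^2}+\frac{B_2^2}{\bar C_2^2}\Big)\log(sd)\log\frac{sd}\rho\\
&+\sum_{j\in\{0,2\}}\mathcal L_j\Big(\log\frac{(sN_j)^d}{\rho}+\log\frac1\rho\cdot\frac{\log((sN_j)^d)}{\log(sd)}\Big)\Bigg],
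\end{aligned}\tag{6}$$
where
$$\mathcal L_j=\Big[L_j^2\Big(\frac d{\bar C_j^2}+\frac1{B_j^2}\Big)+L_jL_{01}\Big(\frac{\sqrt d}{\bar C_j}+\frac1{B_j}\Big)\Big]\log\Big(\frac{L_0}{\bar C_0}+\frac{L_2}{\bar C_2}\Big).$$
That statement asks for constants $B_0,B_2$ depending only on the kernel. Formula (3) is our explicit choice, and it need not coincide with the one in their appendix.

We have $L_0\ge1\ge\bar C_0$ and $L_2\ge\|\nabla_2^2K(x,x)\|\ge\lambda_1\ge\bar C_2$. Hence $\mathcal L_j\ge(\log2)\,dL_j^2/\bar C_j^2$, and (6) implies (5) term by term. (When $s=1$, the logarithms in (6) are read as being at least one.) Theorem 3 therefore contains the result of PKP. By (1), it also gives their constant $\bar C_2/4$ in the quadratic decay of $|\eta|$ near each spike.

When $d$, $L_{01}$ and the ratios $L_j/\bar C_j$, $B_j/\bar C_j$ are bounded, condition (5) becomes $m\gtrsim s\log(2sN_0N_2/\rho)$. As in PKP, positions and signs are fixed before sampling, and the certificate need not be the one of minimal norm.

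### 3.4 Sketch of proof

Let $n=s(d+1)$. Let $D_i$ be the diagonal matrix with entries $(\partial_{1,l}\partial_{2,l}K(x_i,x_i))^{-1/2}\le v^{-1/2}$, and set
$$\Psi f=\big(f(x_1),\dots,f(x_s),D_1\nabla f(x_1),\dots,D_s\nabla f(x_s)\big).$$
Following PKP, define
$$\gamma(\omega)=\Psi\varphi_\omega\in\mathbb C^n,\qquad
\Upsilon=\int\operatorname{Re}(\gamma\gamma^H)\,d\Lambda,\qquad
\mathbf u=(\sigma,0)\in\mathbb R^n .$$
Each coordinate of $\gamma$ is bounded by $L_{01}$, and $\|\gamma\|^2\le sL_{01}^2$. For $q=(\alpha,\beta)\in\mathbb R^s\times(\mathbb R^d)^s$, let
$$F_q(x)=\int\operatorname{Re}\big(\varphi_\omega(x)\,\gamma(\omega)^Hq\big)\,d\Lambda(\omega)
=\sum_{i=1}^s\Big(\alpha_iK(x_i,x)+\langle D_i\beta_i,\nabla_1K(x_i,x)\rangle\Big).\tag{7}$$
Then $\Psi F_q=\Upsilon q$. The proof has three steps.

1. Any $F_q$ whose data $\Upsilon q$ are entrywise close to $\mathbf u$ satisfies the far and near inequalities. This step is deterministic (Appendix A).
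2. The recursion produces $\eta\in\operatorname{Im}(\Phi^*)$ with $\Psi\eta=\mathbf u$ exactly. It also produces a random $q$ such that $\eta-F_q$ is small on a prescribed finite list of values and derivatives (Appendix B).
3. We include the coordinates of $\Psi$ in this list, which forces $\Upsilon q\approx\mathbf u$. Step 1 then applies to $F_q$, and its inequalities pass to $\eta$ (Appendix C).

The step size is what makes Step 2 work. While the residual $r$ is large, the step is of order $1/(m\|r\|)$, so each weight has the mean square of a Monte Carlo weight. Once $r$ is small, the step is an ordinary Kaczmarz step and the decay is geometric. A single potential covers both regimes.

## 4. Conclusion

For smooth bounded features with an admissible kernel, the golfing scheme can be replaced by one recursion and a scalar martingale estimate. The probabilistic part of the argument, Proposition 6, concerns only a bounded isotropic random vector and does not involve the geometry of the spikes.

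## Appendix A. The Limit Kernel

For $q=(\alpha,\beta)$, write $\|q\|_\diamond=\max\{\|\alpha\|_\infty,\sqrt d\,\|\beta\|_\infty\}$. Let
$$h=\tfrac14\min\{\bar C_0/B_0,\ \bar C_2/B_2\}.$$
Since $B_2\ge\kappa\lambda_1\ge\kappa\bar C_2$, we have $1\le\kappa\le1/h$.

**Lemma 4.** *Under the hypotheses of Theorem 3, $\Upsilon\succeq\kappa^{-1}\mathrm{Id}$ and $\mathbf u^\top\Upsilon^{-1}\mathbf u\le2s$. Moreover, if $\|\Upsilon q-\mathbf u\|_\diamond\le h$, then*
$$|F_q|\le1-\tfrac34\bar C_0\ \text{ on }\mathcal X^{\rm far},\qquad
\sigma_i\nabla^2F_q\preceq-\tfrac34\bar C_2\,\mathrm{Id}\ \text{ on }\mathcal X_i^{\rm near}.\tag{8}$$

*Proof.* The diagonal entries of $\Upsilon$ equal one. By (K1), (K5) and (2), the absolute row sums of the four blocks of $\Upsilon-\mathrm{Id}$ are at most
$$\begin{pmatrix}g_0'&\sqrt d\,U\\ U/\sqrt d&\delta\end{pmatrix}.$$
Suppose that $\Upsilon(\alpha,\beta)=(\alpha',\beta')$. The second block row gives the first inequality below. Inserting it in the first block row and using (2) gives the second:
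$$\sqrt d\,\|\beta\|_\infty\le\frac{U\|\alpha\|_\infty+\sqrt d\,\|\beta'\|_\infty}{1-\delta},\qquad
\|\alpha-\alpha'\|_\infty\le\delta'\|\alpha\|_\infty+\frac{U\sqrt d\,\|\beta'\|_\infty}{1-\delta}.\tag{9}$$

By (2), $U\le\sqrt{1-\delta}$. So if $\|(\alpha',\beta')\|_\diamond\le1$, then (9) yields $\|\alpha\|_\infty\le2A/\sqrt{1-\delta}\le\kappa$ and $\sqrt d\,\|\beta\|_\infty\le(2A+1)/(1-\delta)\le\kappa$. By homogeneity,
$$\|q\|_\diamond\le\kappa\|\Upsilon q\|_\diamond\qquad\text{for all }q.$$
Applying this to the eigenvectors of the positive semidefinite matrix $\Upsilon$ gives $\Upsilon\succeq\kappa^{-1}\mathrm{Id}$.

For $(\bar\alpha,\bar\beta)=\Upsilon^{-1}\mathbf u$, the inequalities (9) give
$$\|\bar\alpha\|_\infty\le A,\qquad\|\bar\alpha-\sigma\|_\infty\le\delta'A,\qquad\sqrt d\,\|\bar\beta\|_\infty\le A'.$$
The condition $\bar C_2>0$ forces $\delta'A<1$, that is, $A<2$. Hence $\mathbf u^\top\Upsilon^{-1}\mathbf u=\langle\sigma,\bar\alpha\rangle\le2s$.

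Now let $\|\Upsilon q-\mathbf u\|_\diamond\le h$. Then $\|q-(\bar\alpha,\bar\beta)\|_\diamond\le\kappa h$, so for every $i$,
$$|\alpha_i|\le A+\kappa h,\qquad\|D_i\beta_i\|\le\frac{A'+\kappa h}{\sqrt v},\qquad\sigma_i\alpha_i\ge1-\delta'A-\kappa h .$$
The last bound is positive, because its product with $\lambda_1$ is at least $\bar C_2-hB_2>0$.

Let $x\in\mathcal X^{\rm far}$. At most one spike is at distance less than $\Delta/2$ from $x$. In (7), use (K3) for that spike and (K4) for the others:
$$|F_q(x)|\le(A+\kappa h)(\ell_0+g_0)+(A'+\kappa h)\frac{\ell_1+g_1}{\sqrt v}=1-\bar C_0+hB_0 .$$

Let $x\in\mathcal X_i^{\rm near}$. Use (K2) for $x_i$ and (K4) for the other spikes. The largest eigenvalue of $\sigma_i\nabla^2F_q(x)$ is then at most
$$-(1-\delta'A-\kappa h)\lambda_1+(A+\kappa h)g_2+(A'+\kappa h)\frac{\ell_3+g_3}{\sqrt v}=-\bar C_2+hB_2 .$$
The choice of $h$ gives (8). ∎

## Appendix B. Construction of the Weights

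In this appendix, $\psi:\Omega\to\mathbb C^n$ is any measurable map with
$$\|\psi\|\le R,\qquad\int\operatorname{Re}(\psi\psi^H)\,d\Lambda=\mathrm{Id}.$$
In particular, $\int|\psi^Hr|^2d\Lambda=\|r\|^2$ for $r\in\mathbb R^n$. For $c\in\mathbb C^m$, $w\in\mathbb R^n$ and a bounded measurable $f:\Omega\to\mathbb C$, define the sampling error
$$\mathcal E_f(c,w)=\sum_{k=1}^m\operatorname{Re}\big(c_kf(\omega_k)\big)-\int\operatorname{Re}\big(f\,\psi^Hw\big)\,d\Lambda .$$
It is real-linear in $(c,w)$.

Starting from a deterministic unit vector $r_0\in\mathbb R^n$, define for $k=1,\dots,m$
$$\tau_k=\frac1{R^2+\frac m6\|r_{k-1}\|},\qquad
c_k=\tau_k\,\psi(\omega_k)^Hr_{k-1},\qquad
r_k=r_{k-1}-\operatorname{Re}\big(c_k\psi(\omega_k)\big),\tag{10}$$
and put $w=\sum_k\tau_kr_{k-1}$.

**Lemma 5.** *The recursion (10) has the following properties.*

- (a) $\|c\|^2\le12/m$ *for every realization of the samples.*
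- (b) $\mathbb E\|r_m\|\le e^{-m/(6R^2)}$.
- (c) *If $|f|\le L$ and $a>0$, then* $\mathbb P\big(|\mathcal E_f(c,w)|>a\big)\le2e^{-ma^2/(96L^2)}$.

*Proof.* Write $t_k=\|r_k\|$, and let $\mathbb E_{k-1}$ denote expectation given $\omega_1,\dots,\omega_{k-1}$. We have
$$\langle r_{k-1},\operatorname{Re}(c_k\psi(\omega_k))\rangle=|c_k|^2/\tau_k,\qquad
\|\operatorname{Re}(c_k\psi(\omega_k))\|^2\le R^2|c_k|^2\le|c_k|^2/\tau_k .$$
Expanding $\|r_k\|^2$ therefore gives
$$|c_k|^2/\tau_k\ \le\ t_{k-1}^2-t_k^2\ \le\ 2t_{k-1}(t_{k-1}-t_k).\tag{11}$$

(a) Since $\tau_kt_{k-1}\le6/m$, inequality (11) gives $|c_k|^2\le\frac{12}m(t_{k-1}-t_k)$. Sum over $k$.

(b) Let $\nu=m/(6R^2)$, so that $1/\tau_k=R^2(1+\nu t_{k-1})$. Consider the potential $V_k=t_ke^{\nu t_k}$. If $t_{k-1}>0$, put
$$Z=\frac{|\psi(\omega_k)^Hr_{k-1}|^2}{R^2t_{k-1}^2}\in[0,1],\qquad\text{so that}\quad\mathbb E_{k-1}Z=R^{-2}.$$
Inequality (11) says that $(t_{k-1}^{-1}+\nu)(t_{k-1}-t_k)\ge Z/2$. Using $x\le e^{x-1}$ with $x=t_k/t_{k-1}$, we obtain
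$$\frac{V_k}{V_{k-1}}\le\exp\big(-(t_{k-1}^{-1}+\nu)(t_{k-1}-t_k)\big)\le e^{-Z/2}\le1-\frac Z3 .$$
Thus $\mathbb E_{k-1}V_k\le e^{-1/(3R^2)}V_{k-1}$. This also holds when $t_{k-1}=0$, since then $V_k=0$. As $V_0=e^\nu$, we conclude that
$$\mathbb Et_m\le\mathbb EV_m\le e^{-2\nu}e^{\nu}=e^{-\nu}.$$

(c) Let $X_k=\operatorname{Re}(c_kf(\omega_k))$. Then $\mathbb E_{k-1}X_k=\tau_k\int\operatorname{Re}(f\psi^Hr_{k-1})\,d\Lambda$, so
$$\mathcal E_f(c,w)=\sum_k\big(X_k-\mathbb E_{k-1}X_k\big).$$
Also $\mathbb E_{k-1}|c_k|^2=\tau_k^2t_{k-1}^2\le36/m^2$. Together with (a), this shows that for every realization
$$\sum_k\big(X_k^2+\mathbb E_{k-1}X_k^2\big)\le48L^2/m .\tag{12}$$

For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. This follows from $\log(1+x)\ge x-x^2/2$ when $x\ge0$, and from $e^x\le1+x+x^2/2$ when $x\le0$. Hence, for $\theta\in\mathbb R$,
$$\mathbb E_{k-1}e^{\theta X_k-\theta^2X_k^2/2}
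\le1+\theta\,\mathbb E_{k-1}X_k+\tfrac{\theta^2}2\mathbb E_{k-1}X_k^2
\le\exp\Big(\theta\,\mathbb E_{k-1}X_k+\tfrac{\theta^2}2\mathbb E_{k-1}X_k^2\Big).$$
Conditioning successively gives
$$\mathbb E\exp\Big(\theta\,\mathcal E_f(c,w)-\tfrac{\theta^2}2\sum_k\big(X_k^2+\mathbb E_{k-1}X_k^2\big)\Big)\le1 .$$
By (12), $\mathbb Ee^{\theta\mathcal E_f(c,w)}\le e^{24\theta^2L^2/m}$. Apply Markov's inequality with $\theta=\pm ma/(48L^2)$. ∎

Running the recursion from each vector of a basis removes the residual altogether.

**Proposition 6.** *Fix $b\in\mathbb R^n\setminus\{0\}$ and a finite family of functions $f$, each with a bound $|f|\le L_f$ and a tolerance $a_f>0$. Outside an event of probability at most*
$$2n^{3/2}e^{-m/(6R^2)}+2n\sum_f\exp\Big(-\frac{m\,a_f^2}{384\,\|b\|^2L_f^2}\Big),\tag{13}$$
*there exist $c\in\mathbb C^m$ and $w\in\mathbb R^n$ such that*
$$\sum_k\operatorname{Re}\big(c_k\psi(\omega_k)\big)=b,\qquad
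\|c\|\le\frac{7\|b\|}{\sqrt m},\qquad
|\mathcal E_f(c,w)|\le a_f\ \text{ for all }f .$$

*Proof.* Choose an orthonormal basis $e_1,\dots,e_n$ with $e_1=b/\|b\|$. Run (10) from each $e_i$, on the same samples. Call the outputs $(c^i,w^i)$ and the final residuals $r^i$, so that
$$\sum_k\operatorname{Re}(c_k^i\psi(\omega_k))=e_i-r^i.$$
By Lemma 5, Markov's inequality and a union bound, outside an event of probability at most (13) we have
$$\|r^i\|\le\frac1{2\sqrt n},\qquad|\mathcal E_f(c^i,w^i)|\le\frac{a_f}{2\|b\|}\qquad\text{for all }i\text{ and }f .$$

Let $M$ be the matrix whose $i$-th column lists the coordinates of $r^i$ in this basis. Its columns have $\ell^1$ norm at most $1/2$. By the Neumann series, the vector
$$z=\|b\|\,(\mathrm{Id}-M)^{-1}(1,0,\dots,0)^\top$$
is well defined and satisfies $\|z\|_1\le2\|b\|$. By construction, $\sum_iz_i(e_i-r^i)=b$.

Take $(c,w)=\sum_iz_i(c^i,w^i)$. The three conclusions follow from linearity, Lemma 5(a) and $2\sqrt{12}\le7$. ∎

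## Appendix C. Proof of Theorem 3

We apply Proposition 6 with $\psi=\Upsilon^{-1/2}\gamma$ and $b=\Upsilon^{-1/2}\mathbf u$. By Lemma 4, we may take $R^2=\kappa sL_{01}^2$, and $\|b\|^2\le2s$. To a pair $(c,w)$ we associate
$$p=\sqrt m\,\bar c,\qquad\eta=\Phi^*p=\sum_k\operatorname{Re}(c_k\varphi_{\omega_k}),\qquad q=\Upsilon^{-1/2}w .$$
Note that $\psi^Hw=\gamma^Hq$.

**Nets.** Any subset of a $d$-dimensional Euclidean ball of radius $T$ contains a $t$-net of itself with at most $(1+2T/t)^d$ points. To see this, take a maximal $t$-separated subset and compare volumes, after lifting to $\mathbb R^d$ in the case of the torus. We fix three deterministic sets:

- a net $G_0\subset\mathcal X^{\rm far}$ of mesh $\bar C_0/(80\sqrt sL_1)$, with $|G_0|\le(160\sqrt sN_0)^d$;
- the union $G_2$ of nets of mesh $\bar C_2/(80\sqrt sL_3)$, one in each $\mathcal X_i^{\rm near}$, with $|G_2|\le s(160\sqrt sN_2)^d$;
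- a $\frac14$-net $S$ of the unit sphere of $\mathbb R^d$, with $|S|\le9^d$.

Every real symmetric matrix $H$ satisfies
$$\|H\|\le2\max_{\xi\in S}|\xi^\top H\xi|.\tag{14}$$
Indeed, replacing a maximizing unit vector by a neighbour in $S$ changes the quadratic form by at most $\|H\|/2$.

**Test functions.** We use the three families below. The last column follows from (7).

| $f(\omega)$ | $L_f$ | $a_f$ | $\mathcal E_f(c,w)$ |
|---|---|---|---|
| $\gamma_l(\omega)$, $1\le l\le n$ | $L_{01}$ | $h/\sqrt d$ | $(\Psi\eta-\Upsilon q)_l$ |
| $\varphi_\omega(x)$, $x\in G_0$ | $L_0$ | $\bar C_0/8$ | $(\eta-F_q)(x)$ |
| $\xi^\top\nabla^2\varphi_\omega(x)\xi$, $x\in G_2$, $\xi\in S$ | $L_2$ | $\bar C_2/16$ | $\xi^\top\nabla^2(\eta-F_q)(x)\xi$ |

With $C'=768\cdot256$, the failure probability (13) is at most
$$2n^{3/2}e^{-\frac{m}{6\kappa sL_{01}^2}}
+2n^2e^{-\frac{mh^2}{C'sdL_{01}^2}}
+2n|G_0|\,e^{-\frac{m\bar C_0^2}{C'sL_0^2}}
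+2n|G_2||S|\,e^{-\frac{m\bar C_2^2}{C'sL_2^2}} .$$
We have $\kappa\le h^{-2}\le16(B_0^2/\bar C_0^2+B_2^2/\bar C_2^2)$ and $n\le\min\{2sd,(2s)^d\}$. So (5), with a large enough universal $C$, makes each of the four terms at most $\rho/4$. From now on, $(c,w)$ is a pair supplied by Proposition 6.

**Interpolation.** We have
$$\Psi\eta=\sum_k\operatorname{Re}(c_k\gamma(\omega_k))=\Upsilon^{1/2}b=\mathbf u,$$
which is the first condition of Definition 1. Moreover,
$$\|c\|_1\le\sqrt m\,\|c\|=\|p\|\le7\sqrt{2s}\le10\sqrt s .$$
Hence $\eta$ is $10\sqrt sL_1$-Lipschitz and $\nabla^2\eta$ is $10\sqrt sL_3$-Lipschitz.

**Nondegeneracy.** The first family of tests gives $\|\mathbf u-\Upsilon q\|_\diamond\le h$. By Lemma 4, $F_q$ satisfies (8).

For $x\in\mathcal X^{\rm far}$, let $x'$ be a nearest point of $G_0$. The second family of tests gives
$$|\eta(x)|\le|F_q(x')|+|(\eta-F_q)(x')|+|\eta(x)-\eta(x')|
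\le1-\tfrac34\bar C_0+\tfrac18\bar C_0+\tfrac18\bar C_0=1-\tfrac12\bar C_0 .$$

For $x\in\mathcal X_i^{\rm near}$, let $x'$ be a nearest point of the net in $\mathcal X_i^{\rm near}$. The third family of tests and (14) give $\|\nabla^2(\eta-F_q)(x')\|\le\bar C_2/8$. The choice of mesh gives $\|\nabla^2\eta(x)-\nabla^2\eta(x')\|\le\bar C_2/8$. Therefore
$$\sigma_i\nabla^2\eta(x)\preceq\big(-\tfrac34+\tfrac18+\tfrac18\big)\bar C_2\,\mathrm{Id}=-\tfrac12\bar C_2\,\mathrm{Id}.$$
Thus $\eta$ is nondegenerate with parameters $\bar C_0/2$ and $\bar C_2/2$. ∎
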